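# How Well Can a Sparse Polynomial Approximate Majority?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\epsilon(n,S)$ be the least uniform error with which a linear combination of $S$ parity functions approximates the Majority of $n$ variables. We prove that: (1) $1-\epsilon(n,S)=\Theta(\ln(2+S/n^2)/n)$ for all $n\le S\le 2^n$; (2) $1-\epsilon(n,S)\sim 4/n$ throughout the range $n<S=o(n^2)$, so that $n+1$ well-chosen monomials are asymptotically as good as any subquadratic number; (3) $1-\epsilon(n,S)\sim\kappa\ln S/n$ when $S$ is superpolynomial and subexponential, where $\kappa\in[2,2.22)$ is the value of an extremal problem for entire functions; (4) a small constant error $\epsilon$ takes $2^{(1-\Theta(\epsilon^2))n}$ monomials.

## 1 Introduction

### 1.1 Background

The Majority function is the sign of $x_1+\cdots+x_n$, a polynomial with only $n$ monomials. Approximating its values is much harder. Other threshold functions, such as AND, OR and Comparison, can be approximated to within any inverse polynomial using polynomially many monomials. Siu and Bruck [14] showed that for Majority such a polynomial has error $\Omega(1/n)$. Roychowdhury, Siu, Orlitsky and Kailath [11, Corollary 4] raised this to $\Omega(1/(\log\log n)^{3/2})$.

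Later work on symmetric functions shows that error $1/3$ requires $2^{\Omega(n)}$ monomials; see [10, 16, 1, 6]. Lifting arguments such as those of [13, 6] also apply to errors near 1, and can be used to show that $S\ge n$ monomials leave an error of $1-O(\ln S/n)$. We regard that order of magnitude as known.

These bounds do not say what the best error is. A multiple of $x_1+\cdots+x_n$ has error $1-2/(n+1)$. How many more monomials does it take to do substantially better, and how fast does the error fall after that? We show that one more monomial doubles the advantage over error 1. There is then no further gain until the number of monomials is of order $n^2$. From that point on, the advantage grows logarithmically.

### 1.2 Framework

Throughout, $n$ is odd, variables take the values $\pm1$, and $s=s(x)$ is the sum of the coordinates of $x$. Thus $\mathrm{Maj}(x)=\operatorname{sgn}s$. We write polynomials as $p=\sum_T\hat p(T)x^T$, where $x^T=\prod_{i\in T}x_i$, and call $p$ *$S$-sparse* if at most $S$ coefficients are nonzero. The degree is unrestricted. Define

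$$\epsilon(n,S)\stackrel{\rm def}{=}\min\{\|\mathrm{Maj}-p\|_\infty:\ p\text{ is $S$-sparse}\},\qquad \Lambda\stackrel{\rm def}{=}S/n^2 .$$

A polynomial has *margin* $\gamma$ if $\gamma\le \mathrm{Maj}\cdot p\le1$ on the cube. Rescaling shows that the largest margin $\gamma$ of an $S$-sparse polynomial satisfies

$$1-\epsilon(n,S)=\frac{2\gamma}{1+\gamma}. \tag{1}$$

The *spectral norm* of $p$ is $\|\hat p\|_1=\sum_T|\hat p(T)|$. It is submultiplicative. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\|\hat p\|_1\le\sqrt S\qquad\text{if $p$ is $S$-sparse and }|p|\le1. \tag{2}$$

Let $\mathcal E$ be the set of entire functions $G$ such that $|G(\zeta)|\le e^{|\operatorname{Im}\zeta|}$ for complex $\zeta$, and $\xi G(\xi)\ge0$ for real $\xi$. Put

$$\kappa\stackrel{\rm def}{=}\frac8\pi\,\sup_{G\in\mathcal E}G'(0).$$

A related extremal problem governs the approximation of the sign function by polynomials of given degree [7].

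Asymptotic statements refer to $n\to\infty$, with $S$ depending on $n$. The letter $C$ denotes a constant that may change from line to line and may depend on parameters declared fixed.

### 1.3 Results

The first gain over the linear approximation comes from the monomial of highest degree. Let $\chi(x)=(-1)^{(n-1)/2}x_1\cdots x_n$.

**Lemma 1** The polynomial $s+\chi$ has the sign of $s$, and $2\le|s+\chi|\le|s|+1$. Hence $\epsilon(n,n+1)\le1-4/(n+3)$.

*Proof:* We have $\chi=1$ when $s\equiv1\pmod4$ and $\chi=-1$ when $s\equiv3\pmod 4$. This gives the first claim. So $(s+\chi)/(n+1)$ has margin $2/(n+1)$, and (1) applies. □

In Section 2 we multiply $s+\chi$ by a sparse correction factor. If $\Lambda\to\infty$ and $\ln S=o(n)$, this achieves $1-\epsilon\ge(\kappa-o(1))\ln\Lambda/n$.

In Section 3 we find the sharp form of the bound that follows from (2). It shows that

$$1-\epsilon(n,S)\sim\frac{\kappa\ln S}{n}\qquad\text{if }\ \ln n=o(\ln S)\ \text{ and }\ \ln S=o(n).$$

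An argument that uses sparsity only through (2) cannot detect what happens at $S=n^2$. Indeed, the proof in Section 2 yields margin $\Omega(\ln n/n)$ with spectral norm $n^{0.1}$. Section 4, the main part of the paper, uses sparsity directly. We prove there that Lemma 1 is asymptotically optimal for every subquadratic number of monomials:

$$1-\epsilon(n,S)\sim\frac4n\qquad\text{if }\ n<S=o(n^2).$$

We also obtain the order of magnitude in the whole range:

$$1-\epsilon(n,S)=\Theta\!\left(\frac{\ln(2+S/n^2)}{n}\right)\qquad\text{for }\ n\le S\le2^n .$$

For the sparse polynomials of [11], with $S=n^\alpha$, the best error is therefore $1-(4+o(1))/n$ if $1<\alpha<2$, and $1-\Theta((\alpha-2)\ln n/n)$ if $\alpha>2$.

In Section 5 we treat the other end of the range, and show that $\epsilon(n,S)=\Theta\big(\sqrt{\ln(2^n/S)/n}\big)$ for $S\le2^n/n^4$.

## 2 A Construction

We use the sampling argument of Bruck and Smolensky [4]. It consists of drawing monomials with probabilities proportional to $|\hat g(T)|$ and applying Hoeffding's inequality at each point of the cube.

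**Lemma 2 ([4])** If $\|\hat g\|_1\le A$ and $0<\eta\le A$, then $g$ is uniformly within $\eta$ of a polynomial with $O(nA^2/\eta^2)$ monomials.

We also use the standard fact that an entire function of exponential type at most 1 that is bounded by 1 on the real line is bounded by $e^{|\operatorname{Im}\zeta|}$ in the plane [2, Chapter 6].

**Theorem 1 [Construction]** If $\Lambda\to\infty$ and $\ln S=o(n)$, then
$$1-\epsilon(n,S)\ge(\kappa-o(1))\frac{\ln\Lambda}{n}.$$

*Proof:* The set $\mathcal E$ is convex and closed under taking odd parts. It contains the increasing function $\frac1\pi\int_0^\xi\big(\frac{\sin(v/2)}{v/2}\big)^2dv$. We can therefore fix an odd $G\in\mathcal E$, with $G'(0)$ as close to $\pi\kappa/8$ as we wish, such that
$$G(\xi)\ge b\min(\xi,1)\qquad(\xi\ge0)$$
for some $b>0$. Fix also $r,\eta\in(0,1)$. For a large parameter $d$, let
$$F(z)=G(d\operatorname{artanh}(rz)),\qquad Q(z)=F(z)/z .$$
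On $[-1,1]$ we have $b\le Q\le Cd$.

For $|z|<1/r$, the imaginary part of $\operatorname{artanh}(rz)$ is less than $\pi/4$ in absolute value. Hence the $k$th Taylor coefficient of $F$ has absolute value at most $e^{\pi d/4}r^k$. Since $s/n$ has spectral norm 1, both $F(s/n)$ and $Q(s/n)$ have spectral norm at most $Ce^{\pi d/4}$.

By Lemma 2, some polynomial $q$ with at most $Cne^{\pi d/2}$ monomials lies between $(1-\eta)Q(s/n)$ and $(1+\eta)Q(s/n)$. Put
$$p=(s+\chi)\,q/n .$$
This polynomial is $S$-sparse for a suitable $d=\frac2\pi\ln\Lambda-O(1)$. It has the sign of $s$, and $|p|\le(1+\eta)(1+Cd/n)=1+\eta+o(1)$. In the other direction,
$$|p|\ge(1-\eta)\,\frac{|s+\chi|}{|s|}\,\inf\{G(\xi):\xi\ge dr|s|/n\}.$$
The fraction equals 2 if $|s|=1$, and is at least $2/3$ if $|s|\ge3$. Moreover, $\inf_{\xi\ge\xi_0}G(\xi)\sim G'(0)\xi_0$ as $\xi_0\to0$. In both cases, then,
$$|p|\ge(1-\eta-o(1))\,\frac{2drG'(0)}{n}.$$
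Normalize $p$, and let $\eta\to0$, $r\to1$ and $G'(0)\to\pi\kappa/8$. The margin obtained is $(\kappa/2-o(1))\ln\Lambda/n$, and (1) completes the proof. □

**Proposition 1** $\ 2\le\kappa<2.22$.

*Proof:* The Bessel function $J_0$ satisfies $vJ_0(v)^2\le2/\pi$ for $v\ge0$ [15, Section 7.31]. So $\frac\pi4\xi J_0(\xi/2)^2$ belongs to $\mathcal E$, and $\kappa\ge2$.

Every $G\in\mathcal E$ satisfies the interpolation formula [2, Chapter 11]
$$G'(0)=\frac4{\pi^2}\sum_{k\in\mathbb Z}\frac{(-1)^k\,G((k+\frac12)\pi)}{(2k+1)^2}.$$
Discarding the terms that the sign condition makes nonpositive gives $G'(0)\le\frac8{\pi^2}\sum_{j\ge0}(4j+1)^{-2}<0.8713$. □

## 3 The Spectral Norm Bound

We symmetrize, as in [9]. For a polynomial $p$ in $m$ variables, put
$$a_k=a_k(p)=\sum_{|T|=k}\hat p(T).$$
The *diagonal* of $p$ is $p(z,\dots,z)=\sum_k a_kz^k$. For $t\in[-1,1]$, its value at $t$ is the expectation of $p$ when the variables are independent with mean $t$. If $|p|\le1$, the diagonal is thus bounded by 1 on $[-1,1]$, and by $\|\hat p\|_1$ on the unit disc.

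A *level* of the cube is the set of points with a given sum $s$. The average of $p$ over that level is
$$\bar p(s)=\sum_k a_kK_k(s/m), \tag{3}$$
where $K_k(s/m)$ is the average of a monomial of degree $k$. The $K_k$ are the normalized Krawtchouk polynomials. Multiplying a monomial by $s$ shows that
$$K_0=1,\qquad K_1=z,\qquad (m-k)K_{k+1}=mzK_k-kK_{k-1}. \tag{4}$$
On each level, $K_{m-k}$ equals $K_k$ times the value of $x_1\cdots x_m$. This value alternates in sign from one level to the next.

**Lemma 3**

(a) If $z$ is complex, $|z|\le r<1$ and $k\le(1-r)m/2$, then $|K_k(z)|\le1$.

(b) If $t=s/m$ for a level $s$, then $|K_k(t)|\le(m+1)\big(\frac{1+t^2}2\big)^{\min(k,m-k)}$.

(c) If $|z|\le2/\sqrt m$ and $1\le k\le m/2$, then $|K_k(z)|\le(5\sqrt{k/m})^k$.

*Proof:* Part (a) follows from (4) by induction.

For (c), let $\tau=5\sqrt{k/m}$. We show by induction that $|K_i|\le\tau^i$ for $i\le k$. This holds for $i\le1$, and (4) gives $|K_{i+1}|\le2|z|\tau^i+(2k/m)\tau^{i-1}\le\tau^{i+1}$.

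For (b), match $\min(k,m-k)$ variables of the monomial with variables outside it. Swapping the first unequal matched pair preserves the level and negates the monomial. So $|K_k(t)|$ is at most the probability, on the level, that all matched pairs are equal. For independent variables with mean $t$, each pair is equal with probability $(1+t^2)/2$, and the level has probability at least $1/(m+1)$. □

The next lemma is a Bernstein inequality in which the logarithm of the spectral norm takes the place of the degree. Inequalities of the kind in part (a) are well known [3, 12].

**Lemma 4** Let $F$ be analytic in the unit disc, with $|F|\le e^L$ there for some $L\ge1$, and with $|F|\le1$ on $(-1,1)$.

(a) For real $|t|\le1/2$ and all $k$, we have $|F^{(k)}(t)|/k!\le C(4L)^k$.

(b) Consider a sequence of such functions, real on $(-1,1)$, with $L\to\infty$. Suppose that $\liminf\xi F(\xi/L)\ge0$ for every real $\xi$. Then $F'(t)\le(\kappa/2+o(1))L$ for real $t=o(1/L)$.

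*Proof:* On the upper half-disc, the harmonic function $\frac4\pi\operatorname{Im}\operatorname{artanh}z$ has boundary value 0 on the diameter and 1 on the arc. The maximum principle, applied in each half-disc, gives
$$|F(z)|\le\exp\Big(\frac{4L}\pi\,|\operatorname{Im}\operatorname{artanh}z|\Big).$$
Part (a) is Cauchy's estimate on a circle of radius $1/(4L)$.

For (b), the same bound shows that the functions $F(\pi\zeta/(4L))$ are locally uniformly bounded, and that every subsequential limit belongs to $\mathcal E$. Montel's theorem now gives $F'(t)\le(\pi\kappa/8+o(1))\cdot4L/\pi$. □

**Theorem 2 [Spectral Norm Bound]** If $S\to\infty$ and $\ln S=o(n)$, then
$$1-\epsilon(n,S)\le(\kappa+o(1))\frac{\ln S}{n}.$$

*Proof:* Let $p$ be $S$-sparse with margin $\gamma>0$, and put $L=\frac12\ln S$. Fix $0<r<r'<1$, and define
$$F(z)=\sum_{k\le(1-r')n/2}\big(a_k+(-1)^{(n-1)/2}a_{n-k}\big)K_k(z).$$
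By (2) and Lemma 3(a), $|F|\le e^L$ for $|z|\le r'$. By (3) and Lemma 3(b),
$$F(s/n)=\bar p(s)+O(e^{-\Omega(n)})\qquad\text{for }s\equiv1\!\!\pmod4,\ |s|\le r'n. \tag{5}$$

We first check that $|F|\le1+o(1)$ on all of $[-r,r]$. Take $t$ in this interval and consider
$$H(w)=F(t+(r'-r)w)\,e^{-16Lw^2}.$$
This function is bounded by $e^{17L}$ in the unit disc, and by 1 for real $w$ with $1/4\le|w|\le1$. Let $M$ be the maximum of $|H|$ on $[-1,1]$, and suppose that $M>1$. The maximum is then attained in $(-1/4,1/4)$. It is attained within $O(1/n)$ of a point at which (5) gives $|H|\le1+o(1)$. Lemma 4(a), applied to $H/M$, yields $M\le1+o(1)+O(ML/n)$. Hence $|F(t)|\le M\le1+o(1)$.

So $F(rz)$, divided by $1+o(1)$, satisfies the hypotheses of Lemma 4. Part (a) gives $F'=O(L)$ near 0, and together with (5) this verifies the sign condition in part (b). Therefore
$$2\gamma\le\bar p(1)-\bar p(-3)\le\frac4n\cdot\frac{(\kappa/2+o(1))L}{r}.$$
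Let $r\to1$ and use (1). □

**Corollary 1** If $\ln n=o(\ln S)$ and $\ln S=o(n)$, then $1-\epsilon(n,S)\sim\kappa\ln S/n$. □

## 4 The Quadratic Barrier

The factor $n^2$ in Theorem 1 is the product of two costs. The polynomial $s+\chi$ has about $n$ terms, and the correction $q$ has $n$ terms times a factor that depends on $d$. We now show that no polynomial can avoid these costs.

Informally, a sparse approximator must be very small on the middle levels, and so must be close to a multiple of $s$. The cofactor then has about $S/n$ significant terms. Fixing some variables makes all its nonconstant coefficients of order $1/n$, so their total weight is about $S/n^2$. This quantity replaces $\sqrt S$ in the argument of Section 3.

### 4.1 Separators

A *separator with offset* $c$ is a polynomial $p$ in $m$ variables, with $m+c$ an odd integer, such that $|p|\le1$ and $(s+c)p\ge0$ on the cube. Fixing some variables to a pattern $y$ gives a separator with offset $c+s(y)$ and no more monomials. When $m-|c|\ge3$, the *slope* of $p$ is
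$$\mu(p)=\tfrac18\big(\bar p(3-c)+\bar p(1-c)-\bar p(-1-c)-\bar p(-3-c)\big).$$
Each of the four terms is nonnegative. A polynomial with margin $\gamma\ge0$ is a separator with offset 0 and slope at least $\gamma/2$.

For real $\nu\ge3$, let $\mu_S(\nu)$ be the supremum of the slopes of $S$-sparse separators with offset 0 and at least $\nu$ variables.

Suppose we fix a uniformly random tuple of variables to a given pattern that leaves the four levels nonempty. By symmetry, the expected slope is unchanged. Choosing a pattern that cancels the offset shows that every $S$-sparse separator satisfies
$$\mu(p)\le\mu_S(m-|c|). \tag{6}$$
Choosing a pattern with sum zero shows that, in the definition of $\mu_S(\nu)$, the number of variables may be taken to be the least odd integer that is at least $\nu$.

**Lemma 5** Let $p$ be a separator in $m$ variables with $c^2\le m$ and $\|\hat p\|_1\le m^3$. Put $\theta=\frac{c^2+3-m}{m(m-1)}$. Then $a_1=m\mu(p)+o(1)$, uniformly as $m\to\infty$. For large $m$, we also have $|\theta|\le1/(m-1)$ and
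$$|a_0+\theta a_2|\le\frac{(|c|+3)(|a_1|+1)}m .$$

*Proof:* Apply Lemma 4(a) to the diagonals of $p$ and of $x_1\cdots x_m\,p$. This bounds $|a_k|$ and $|a_{m-k}|$ by $C(12\ln m)^k$.

Let $|s|\le2\sqrt m$. In (3), use this bound and Lemma 3(c) for $3\le\min(k,m-k)\le\ln^2m$. Use $\|\hat p\|_1\le m^3$ and Lemma 3(b) for $\min(k,m-k)>\ln^2m$. We obtain
$$\bar p(s)=a_0+a_1\frac sm+a_2\frac{s^2-m}{m(m-1)}\pm\tilde Q(s)+o(1/m).$$
Here the sign alternates with the level, and $\tilde Q$ is a polynomial of degree at most 2 whose $s^2$ coefficient is $O(\ln^2m/m^2)$.

Combine the levels $-3-c,\,-1-c,\,1-c,\,3-c$ with weights $(-1,-1,1,1)/8$. The constant and linear parts of $\tilde Q$ cancel, leaving $\mu(p)=a_1/m+o(1/m)$.

With weights $(1,3,3,1)/8$, all of $\tilde Q$ cancels, leaving $a_0-ca_1/m+\theta a_2+o(1/m)$. By the sign condition, this second combination is at most $3\mu(p)$ in absolute value. The lemma follows. □

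### 4.2 A Restriction with Small Spectrum

For a real vector $f$ indexed by the $u$-subsets of $m$ variables, and a $(u-1)$-subset $V$, let
$$\partial f(V)=\sum_{i\notin V}f(V\cup\{i\}).$$
Clearly $\|\partial f\|_1\le u\|f\|_1$ and $\|\partial f\|_\infty\le m\|f\|_\infty$. Let $\Pi$ be the orthogonal projection onto the kernel of $\partial$. This kernel consists of the harmonic polynomials, which are the usual tool for studying a single level of the cube [8]. We need two standard facts for $u\le m/2$; see [5, Chapter 6].

First, on vectors indexed by $(u-1)$-subsets, $\partial\partial^T=\partial^T\partial+(m-2u+2)I$. Hence
$$\|f-\Pi f\|_2^2\le\frac{\|\partial f\|_2^2}{m-2u+2}. \tag{7}$$

Second, the kernel of $\partial$ is an irreducible representation of the symmetric group. It contains the coefficient vector $e$ of $\prod_{l=1}^u(x_{i_l}-x_{j_l})$ for any distinct $i_1,j_1,\dots,i_u,j_u$. If these indices are uniformly random, Schur's lemma gives
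$$\mathbf E\langle f,e\rangle^2=\frac{2^u\|\Pi f\|_2^2}{\dim\ker\partial}\ge\frac{2^u\|\Pi f\|_2^2}{\binom mu}. \tag{8}$$

**Proposition 2** Fix $\rho\in[\frac12,1)$. Let $n$ be sufficiently large, let $S\le n^5$, and put
$$B=2+n\,\mu_S\big((1-\rho)n/2\big).$$
Every $S$-sparse separator $p$ with $n$ variables and offset 0 has a restriction $q$ with the following properties. It has $m\ge7n/8$ variables and offset $c$ with $c^2\le n/8$. It satisfies $a_1(q)\ge a_1(p)$. Finally, the quantity $W=\sum_{|T|\ge3}\rho^{|T|}|\hat q(T)|$ satisfies
$$W\le CB\,(\sqrt\Lambda+\Lambda)\ln^3(3+W), \tag{9}$$
and the diagonal of $q$ is bounded by $C(1+W)$ on $|z|\le\rho$.

*Proof:* We choose $q$, bound the image of its coefficients under $\partial$, bound their harmonic part, and then use sparsity.

*Step 1: Choosing the restriction.* Write $p_{R,y}$ for $p$ with the variables in $R$ fixed to $y$. Consider all restrictions with $|R|+s(y)^2\le n/4$. By Lemma 5 and (6), each has $-1\le a_1(p_{R,y})\le B-1$. Put $\lambda=8B/n$, and let $q$ be the one that maximizes
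$$a_1(p_{R,y})-\lambda\big(|R|+s(y)^2\big).$$
Comparison with $R=\emptyset$ gives $a_1(q)\ge a_1(p)$ and $|R|+c^2\le n/8$.

Let $f_u$ be the vector of degree-$u$ coefficients of $q$, and put
$$A_u=\|f_u\|_1,\qquad L=\ln(3+W),\qquad D=BL^3.$$
By (2), $L=O(\ln n)$.

Let $q'$ be either $q$ or the result of fixing one variable of $q$. On $|z|\le\rho$, the terms of degree at least 3 contribute at most $2W$ to the diagonal of $q'$. The remaining quadratic is bounded by $1+2W$ on $[-\rho,\rho]$. So the whole diagonal is bounded by $C(1+W)$ on $|z|\le\rho$, and Lemma 4(a) gives
$$|a_1(q')|\le CL,\qquad|a_2(q')|\le CL^2. \tag{10}$$

*Step 2: Bounding $\partial f_u$.* Let $V$ be a set of $v$ variables of $q$, where $1\le v\le\ln^2n+1$. For $y\in\{\pm1\}^V$, put
$$\phi(y)=a_1(q_{V,y})-\lambda(c+s(y))^2 .$$
Each $q_{V,y}$ was a candidate in Step 1, so $\phi\le a_1(q)-\lambda c^2+\lambda v$. For uniform $y$,
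$$\mathbf E\phi=a_1(q)-\sum_{i\in V}f_1(i)-\lambda c^2-\lambda v.$$
Every nonconstant coefficient of $\phi$ is at most $\max\phi-\mathbf E\phi$ in absolute value. Therefore
$$|\hat\phi(V)|\le2\lambda v+\sum_{i\in V}f_1(i). \tag{11}$$
The difference $\partial f_{v+1}(V)-\hat\phi(V)$ is $2\lambda c$ if $v=1$, is $2\lambda$ if $v=2$, and is 0 otherwise.

Summing (11) over singletons gives $|2a_2(q)-2\lambda cm|\le2\lambda m+a_1(q)$. Since $\lambda m\ge1$, (10) implies
$$|c|\le CL^2 .$$
Now $f_1(i)$ is half the difference between the values of $a_0$ for the two restrictions $x_i=\pm1$ of $q$. Lemma 5 and (10) therefore give $|f_1(i)|\le CL^3/n$. Returning to (11), we obtain
$$\|\partial f_u\|_\infty\le CuD/n\qquad(3\le u\le\ln^2n+2).$$
Using $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$, we conclude that for $3\le u\le\ln^2n$,
$$\|\partial f_u\|_2^2\le Cu^2DA_u/n,\qquad\|\partial^2f_{u+2}\|_2^2\le Cu^3DA_{u+2}. \tag{12}$$

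*Step 3: Bounding the harmonic part.* Let $3\le u\le\ln^2n$ and $h=\lceil\rho m/2\rceil$. Choose a uniformly random sequence of $u+h$ disjoint ordered pairs $(i_l,j_l)$ of variables of $q$. Let $Z$ be the set of remaining variables, so that $|Z|\ge0.8(1-\rho)n$.

For $y\in\{\pm1\}^{u+h}$, set $x_{i_l}=y_l$ and $x_{j_l}=-y_l$. This gives a separator $q_y$ on $Z$ with the same offset $c$. Let $\theta$ be the constant of Lemma 5 for $|Z|$ variables, and define
$$H(y)=a_0(q_y)+\theta a_2(q_y).$$
By Lemma 5 and (6), $|a_1(q_y)|\le B$ and $|H|\le CD/n$. Parseval's identity and the symmetry among the pairs give
$$\mathbf E\,\hat H(\{1,\dots,u\})^2\le(CD/n)^2\Big/\binom{u+h}{u}. \tag{13}$$

A monomial $x^T$ contributes to this coefficient only if $T$ contains exactly one member of each of the first $u$ pairs, both or neither member of every other pair, and zero or two elements of $Z$. Averaging over the last $h$ pairs, with the first $u$ fixed, therefore turns the coefficient into
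$$\sum_T\omega_{|T|-u}\,\hat q(T)\prod_{l=1}^u\big(1_{i_l\in T}-1_{j_l\in T}\big)=\langle g,e\rangle,\qquad g(U)=\sum_{T\supseteq U}\omega_{|T|-u}\,\hat q(T).$$
Here $\omega_0=1$,
$$\omega_{2k}=(-1)^k\,\frac{\binom hk-\theta\binom{|Z|}2\binom h{k-1}}{\binom{m-2u}{2k}}\qquad(1\le k\le h+1),$$
and all other $\omega$'s vanish. By Jensen's inequality, $\mathbf E\langle g,e\rangle^2$ also obeys the bound (13). Since $\binom mu\le2^u\rho^{-u}\binom{u+h}u$, it follows from (8) that
$$\|\Pi g\|_2\le C\rho^{-u/2}D/n. \tag{14}$$

We next compare $g$ with $f_u$. The numerator of $\omega_{2k}$ is at most $Ck\binom{h+1}k$ in absolute value. With $\rho_1=(1+\rho)/2$, the denominator is at least $\rho_1^{-2k}\binom{2h+2}{2k}\ge\rho_1^{-2k}\binom{h+1}k^2$. Thus
$$|\omega_{2k}|\le Ck\rho_1^{2k}\Big/\binom{h+1}{k}.$$
In particular, $|\omega_2|\le C/n$.

For $k\ge2$ we have $\binom{u+2k}u|\omega_{2k}|\le Cu^4/n^2$. Indeed, for $k\le n^{1/4}$ the left side is at most $Ck\big((u+1)^2k/h\big)^k$, and for larger $k$ it is at most $Cn^{u+1}\rho_1^{2k}$. Together with (2), this gives
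$$\|g-f_u\|_2\le\frac Cn\|\partial^2f_{u+2}\|_2+\frac{Cu^4\sqrt S}{n^2}. \tag{15}$$

*Step 4: Using sparsity.* Since $f_u$ has at most $S$ nonzero entries,
$$A_u\le\sqrt S\,\|f_u\|_2\le\sqrt S\,\big(\|\Pi g\|_2+\|g-f_u\|_2+\|f_u-\Pi f_u\|_2\big).$$
By (7), (12), (14) and (15),
$$A_u\le C\Big(\rho^{-u/2}D\sqrt\Lambda+u^4\Lambda+u^2\sqrt{\Lambda D(A_u+A_{u+2})}\Big).$$
Multiply by $\rho^u$ and sum over $3\le u\le\ln^2n$, using $A_u+A_{u+2}\le4\rho^{-u}W$. The larger values of $u$ contribute at most $\rho^{\ln^2n}\sqrt S\le\sqrt\Lambda$ to $W$. Hence
$$W\le C\big(D\sqrt\Lambda+\Lambda+\sqrt{\Lambda DW}\big).$$
This implies $W\le CD(\sqrt\Lambda+\Lambda)$, which is (9). □

### 4.3 The Error Bounds

The quantity $B$ in Proposition 2 involves the slopes that we are trying to bound. It enters the resulting slope bound only through its logarithm, so it can be removed by iteration.

**Lemma 6** If $\nu$ is sufficiently large and $S\le\nu^{4.5}$, then $\nu\mu_S(\nu)\le C\ln(2+S/\nu^2)$.

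*Proof:* Put $d(\nu)=\nu\mu_S(\nu)$. Assume at first only that $\nu$ is large and $S\le\nu^5$. Let $p$ be an $S$-sparse separator with offset 0 in $n$ variables, where $n$ is the least odd integer that is at least $\nu$. Lemmas 5 and 4(a), with (2), give $n\mu(p)\le C\ln n$. So $d(\nu)\le C\ln\nu$.

Now apply Proposition 2 with $\rho=1/2$. By Lemma 5, (10) and (9),
$$n\mu(p)\le a_1(q)+1\le C\ln(3+W)\le C\ln(2+S/\nu^2)+C\ln B .$$
Here $B\le2+5d(\nu/4)$. Since a logarithm grows sublinearly, enlarging $C$ gives
$$d(\nu)\le C\ln(2+S/\nu^2)+\tfrac12d(\nu/4).$$
If $S\le\nu^{4.5}$, this inequality can be iterated $k=\lceil\log_2\ln\nu\rceil$ times. We obtain
$$d(\nu)\le C\sum_{i<k}2^{-i}\ln(2+16^iS/\nu^2)+C2^{-k}\ln\nu,$$
and the lemma follows. □

**Theorem 3 [Quadratic Barrier]**

(a) If $n<S=o(n^2)$, then $1-\epsilon(n,S)\sim4/n$.

(b) If $\Lambda\to\infty$ and $\ln S=o(n)$, then $1-\epsilon(n,S)\le(2\kappa+o(1))\ln\Lambda/n$.

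*Proof:* If $S>n^4$, then $\ln S<2\ln\Lambda$ and (b) follows from Theorem 2. So assume $S\le n^4$.

Let $p$ be $S$-sparse with margin $\gamma>0$. Fix $\rho\in[\frac12,1)$, take $q$ from Proposition 2, and let $Q$ be its diagonal. By Lemma 5,
$$Q'(0)\ge a_1(p)\ge n\gamma/2-o(1). \tag{16}$$
By Lemma 6, $B\le C\ln(2+\Lambda)$.

If $\Lambda\to0$, then (9) forces $W\to0$. Since
$$2\ge Q(\rho)-Q(-\rho)\ge2\rho Q'(0)-2W,$$
(16) gives $n\gamma\le2/\rho+o(1)$. Letting $\rho\to1$ and using (1) and Lemma 1 proves (a).

If $\Lambda\to\infty$, then (9) gives $W\le\Lambda^{1+o(1)}$. So $Q(\rho z)$ satisfies the hypotheses of Lemma 4 with $L=(1+o(1))\ln\Lambda=O(\ln n)$. To check the sign condition, let the variables be independent with mean $\rho\xi/L$, where $\xi\ne0$ is fixed. By Chebyshev's inequality, $s+c$ has the sign of $\xi$ with probability $1-o(1)$. Hence $\xi Q(\rho\xi/L)\ge-o(1)$.

Lemma 4(b) now gives $\rho Q'(0)\le(\kappa/2+o(1))\ln\Lambda$. Use (16) and (1), and let $\rho\to1$. □

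**Corollary 2** For all odd $n$ and all $n\le S\le2^n$,
$$1-\epsilon(n,S)=\Theta\!\left(\frac{\ln(2+S/n^2)}n\right),$$
with absolute constants.

*Proof:* There is a constant $K\ge2$ such that $\ln\Lambda\le n(1-\epsilon(n,S))\le5\ln\Lambda$ whenever $\Lambda\ge K$ and $\ln S\le n/K$. Otherwise, a sequence of counterexamples would contradict Theorem 1 or Theorem 3(b), in view of Proposition 1. The other cases follow because $\epsilon(n,S)$ is nonincreasing in $S$ and lies between 0 and $1-2/(n+1)$. □

## 5 Small Errors

Corollary 2 gives little information when the error is small. We now show that a small error requires a number of monomials whose exponent is close to that of the exact representation.

**Theorem 4** For $1\le S\le2^n/n^4$,
$$\epsilon(n,S)=\Theta\!\left(\sqrt{\frac{\ln(2^n/S)}n}\right).$$

*Proof:* We may assume that $n$ is large. Put $J=2^n/S\ge n^4$. Both bounds use the identity $e^{i\theta s}=\prod_j(\cos\theta+ix_j\sin\theta)$.

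*Upper bound.* Let $\Delta=\sqrt{3\ln J/n}$. Since $\epsilon\le1$, we may assume that $\Delta\le\pi/8$. For odd $s$,
$$\operatorname{sgn}s=\frac2\pi\int_0^{\pi/2}\frac{\sin\theta s}{\sin\theta}\,d\theta .$$
Removing the interval $|\theta-\pi/4|\le\Delta$ changes the right side by $O(\Delta)$. Outside this interval, the integrand has spectral norm at most
$$n(\sin\theta+\cos\theta)^n\le n2^{n/2}e^{-n\Delta^2/2}.$$
Lemma 2, with $\eta=n^{-1/2}$, gives a polynomial with total error $O(\Delta)$ and at most $Cn^42^nJ^{-3}\le S$ monomials.

*Lower bound.* Now let $\Delta=\frac18\sqrt{\ln J/n}$. Let $\theta$ be $\pi/4$ plus the sum of two independent uniform variables on $[-\Delta,\Delta]$, so that $\theta\in[\pi/8,3\pi/8]$. Define
$$\psi(x)=\mathbf E_\theta\sin\theta s=\sin(\pi s/4)\Big(\frac{\sin\Delta s}{\Delta s}\Big)^2 .$$
For uniform $x$, put $b_j=\Pr[s=j]$. Since $b_j=O(n^{-1/2})$, we have $\mathbf E_x|\psi|=O(1/(\Delta\sqrt n))$.

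Summation by parts gives
$$\mathbf E_x[\mathrm{Maj}\cdot\sin\theta s]=\frac2{\sin\theta}\sum_{j>0\text{ odd}}(b_j-b_{j+2})\sin^2\frac{(j+1)\theta}2 .$$
All terms are nonnegative. For $\sqrt n\le j\le2\sqrt n$, we have $b_j-b_{j+2}=b_j\frac{2(j+1)}{n+j+2}=\Omega(1/n)$. Of any two consecutive squared sines, one is at least $\sin^2(\pi/16)$. Hence $\mathbf E_x[\mathrm{Maj}\cdot\psi]=\Omega(n^{-1/2})$.

Let $p$ be a best $S$-sparse approximation, so that $|p|\le2$. Two applications of the Cauchy–Schwarz inequality give
$$|\mathbf E_x[p\,e^{i\theta s}]|\le2\big(S(\sin^4\theta+\cos^4\theta)^n\big)^{1/4}\le2\big(e^{16\Delta^2n}/J\big)^{1/4}\le2n^{-3/4}.$$
Thus $\epsilon(n,S)\,\mathbf E_x|\psi|\ge\mathbf E_x[(\mathrm{Maj}-p)\psi]=\Omega(n^{-1/2})$, and $\epsilon(n,S)=\Omega(\Delta)$. □

**Comments:**

1. For $S=n^\alpha$ with $\alpha>2$ fixed, we have determined the order of $1-\epsilon$ but not its leading constant. Theorems 1–3 place $n(1-\epsilon)/\ln n$ asymptotically between $\kappa(\alpha-2)$ and $\kappa\min(\alpha,2\alpha-4)$. We conjecture that the lower value is correct.

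2. We do not know a closed form for $\kappa$.
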